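# Exact Minimax Risk and a Critical Radius for Modality-Constrained Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, under squared Hellinger loss, of a density on $[0,1]$ that has a fixed number $M$ of modes, vanishes at both ends, and lies in a Hölder ball of order $\beta>1$ and radius $L$. Up to a critical radius $L_*$, the minimax risk is $O(n^{-2\beta/(2\beta+1)})$, with no logarithmic factor. This order is exact if some such density has Hölder constant below $L$. Above $L_*$ the exponent changes, and we determine the risk including its constant: multiplied by $n^{(\beta+1)/(\beta+2)}$, it converges to a positive limit. The limit is the product of a geometric factor, explicit for integer $\beta$, and a constant that is defined by a Gaussian problem and depends only on $\beta$. A single deformable template estimator with exactly $M$ modes attains both bounds, including the constant, without knowing $\beta$ or $L$. The estimator is a theoretical construction, and no efficient algorithm is claimed.

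**Keywords:** Adaptive estimation; Deformable templates; Exact constants; Hellinger loss; Modality constraints.

## 1. Introduction

The number of modes of a density is often known from the science behind the data, and an estimate is easier to interpret when it respects that number. Dasgupta, Pati, Jermyn, and Srivastava (2021), henceforth DPJS, enforce the constraint by warping a template with the required shape.

Their convergence theorem (Theorem 2 of their supplement) concerns an $M$-modal density on $[0,1]$ that vanishes only at the endpoints and has Hölder or Sobolev smoothness $\beta$. It states that a sieve maximum likelihood estimator, tuned to $\beta$, has squared Hellinger error $O(n^{-2\beta/(2\beta+1)}\log n)$ with exponentially high probability. This article determines what can be achieved over Hölder balls of such densities when $\beta>1$.

### 1.1. Challenges and Current Literature

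Hellinger loss magnifies errors where the density is small. Birgé (1986) showed that the usual rates for smooth densities can fail without a positive lower bound. Patschkowski and Rohde (2016) and Ray and Schmidt-Hieber (2016) obtained pointwise rates that depend on the height of the function. These papers impose no shape constraint.

Under monotonicity alone, the squared Hellinger rate for bounded densities on $[0,1]$ is $n^{-2/3}$ (Birgé 1987). Baraud and Birgé (2016) treat piecewise monotone densities up to logarithmic factors. Compton and Li (2026) give fast, nearly rate-optimal estimators for other structured univariate classes.

Exact constants are known in fewer problems, including ellipsoids (Pinsker 1980) and Hölder densities under uniform loss (Korostelev and Nussbaum 1999). Donoho and Johnstone (1998) express the exact risk over Besov bodies through an auxiliary Gaussian problem, and our answer has a similar form. We know of no earlier exact constant for a class in which smoothness and modality both restrict the least favorable densities.

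### 1.2. Proposed Results and Their Novelty

For fixed $M$ and $\beta>1$, we improve the theorem of DPJS in three ways.

First, we find the exact asymptotic minimax risk for every radius above a critical value $L_*$, including its dependence on $M$ and $L$.

Second, we show that $L_*$ marks precisely where their exponent is attainable uniformly over the ball. For $L\le L_*$ it is attained without the logarithm. For $L>L_*$ no estimator satisfies their bound with constants uniform over the ball.

Third, one estimator of their template form achieves these results without knowing $\beta$ or $L$, and adaptation costs nothing in the constant above $L_*$.

### 1.3. Overview of the Approach

We observe $n$ independent draws from a density $p$ on $[0,1]$, and use the following notation.

- Put $m=\lceil\beta\rceil-1$, $\alpha=\beta-m$ and $\theta=(\beta+1)/(\beta+2)$. Let $[f]_\alpha=\sup_{x\ne y}|f(x)-f(y)|/|x-y|^\alpha$ and $[f]_\beta=[f^{(m)}]_\alpha$.
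- A *partition* $0=b_0\le\dots\le b_{2M}=1$ has $2M$ *flanks* $[b_{i-1},b_i]$. It is *proper* if all flanks have positive length. A function *follows* it if it is nondecreasing inside the odd flanks and nonincreasing inside the even ones.
- $\bar{\mathcal P}_M$ is the set of continuous densities that vanish at $0$ and $1$ and follow some partition. Its subset $\mathcal P_M$ consists of those that are positive on $(0,1)$ and strictly monotone on each flank of a proper partition. Adding the condition $[p]_\beta\le L$ gives $\bar{\mathcal P}_M(\beta,L)$ and $\mathcal P_M(\beta,L)$.
- With $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$, the minimax risk is
$$R_n=\inf_{\hat p}\sup_{p\in\mathcal P_M(\beta,L)}E_pH^2(\hat p,p).$$
Randomized estimators are allowed.

The proofs are guided by a rough count. Where the density has height $h$, smoothness allows about $(n/h)^{1/(2\beta+1)}$ effective parameters and monotonicity about $(nh)^{1/3}$. These numbers agree at $h=n^{(1-\beta)/(\beta+2)}$, so the hardest densities have long shelves at that height. There is room for such shelves only if the rest of the interval can carry the unit mass. Section 2 measures this room, and Section 4 measures the difficulty of a shelf.

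## 2. Geometry of the Shape Class

Call $f$ *flat* at a point if $f,f',\dots,f^{(m)}$ vanish there. For $1\le j\le M$ and $e\in\{1,2\}$, let $\omega_{j,e}$ be the supremum of $\int_0^1f$ over all $f\ge0$ such that:

- $f$ follows a partition with $2j$ flanks, $f(0)=f(1)=0$ and $[f]_\beta\le1$;
- $f$ is flat at $1$ if $e=1$, and at both ends if $e=2$.

Then $0<\omega_{j,e}\le\omega_{M,1}\le1$. Define
$$L_*=\frac1{\omega_{M,1}},\qquad w_{j,e}=(L\omega_{j,e})^{-1/(\beta+1)},\qquad \Theta=\max_{j,e}\,(2M-2j+e)^{1-\theta}(1-w_{j,e})_+^{\theta}.$$
Thus $\Theta>0$ exactly when $L>L_*$.

**Theorem 1.** *Let $\beta>1$.*

*(i) If $q\in\bar{\mathcal P}_M(\beta,L)$ follows a partition and $z_i$ is the length of its zero set in flank $i$, then $\sum_iz_i^\theta\le\Theta$. Conversely, let $L>L_*$ and $\epsilon>0$. Some $q\in\bar{\mathcal P}_M$ with $[q]_\beta<L$ follows a proper partition in which $\nu$ flanks each contain a zero interval of length $z>0$, where $\nu z^\theta>\Theta-\epsilon$.*

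*(ii) If $L\le L_*$, there is a constant $C$ such that $\{p\le\epsilon\}$ has measure at most $C\epsilon^{1/(2\beta)}$ for all $p\in\bar{\mathcal P}_M(\beta,L)$ and $\epsilon>0$.*

*(iii) If $\beta$ is an integer, then for every $j$,*
$$\omega_{j,1}=\frac{1-2^{-1/\beta}}{(\beta+1)!},\qquad \omega_{j,2}=\frac1{4^\beta\beta!}.$$

All proofs are in the supplementary materials.

## 3. Estimation

Let $g_\lambda$ be the template of DPJS. It is piecewise linear with knots $i/(2M)$, vanishes at the ends, and has alternating modes and antimodes of positive heights $\lambda$. For an increasing diffeomorphism $\gamma$ of $[0,1]$, the density $g_\lambda\circ\gamma/\int g_\lambda\circ\gamma$ belongs to $\mathcal P_M$. Fix a countable Hellinger-dense subset $\mathcal T$ of these deformed templates.

### 3.1. Selection Among Candidates

Given densities $q_1,\dots,q_J$, two independent samples of size $k$, and $0<\epsilon\le1/4$, we select a candidate as follows.

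1. Let $P_k$ be the empirical measure of the first sample. Choose a pilot $\bar p\in\mathcal T$, with law $\bar P$, that minimizes $\sup_I|\sqrt{P_k(I)}-\sqrt{\bar P(I)}|$ to within $k^{-1/2}$. The supremum is over intervals, as in Compton and Li (2026).
2. Put $\bar v=\sqrt{\bar p}$ and $\tilde u_j=\min(\sqrt{q_j},\bar v/\epsilon)$. With $X_1,\dots,X_k$ the second sample, choose $\hat\jmath$ to maximize
$$S_j=\int\tilde u_j\bar v+\frac1k\sum_{i=1}^k\frac{\tilde u_j(X_i)}{\bar v(X_i)}.$$

This criterion linearizes $\sqrt p$ around the pilot. The tests of Baraud (2011) use a related linearization around the average of two candidates.

### 3.2. The Adaptive Estimator

Put $k=\lceil n/\log n\rceil$. Let $\beta'>1$ and $L'>0$ range over the multiples of $1/n$ up to $n$, and let $D'\in\{1,\dots,n\}$. Consider the nonempty classes among
$$\Big\{p\in\mathcal P_M(\beta',L'):\int_{\{p>1/n\}}p^{-1/(2\beta'+1)}\le D'\Big\}.\tag{1}$$
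For each class, take a $\mathcal T$-valued estimator based on $n-2k$ observations whose maximal risk on the class is within $1/n$ of the infimum over such estimators. Select among the resulting estimates with the other $2k$ observations and $\epsilon=1/\log n$. The result $\hat p_n$ is a deformed template with exactly $M$ modes. Its definition involves neither $\beta$ nor $L$.

## 4. Asymptotic Convergence Results

Let $\mathcal G(K,V,\ell)$ be the set of nondecreasing $g:[0,K]\to[0,V]$ with $[g]_\beta\le\ell$. Let $r(K,V,\ell)$ be its minimax risk for the loss $\int_0^K(\hat g-g)^2$ in the white noise model $dY=g\,dt+dW$. Define
$$\rho(s,\ell)=\limsup_{K\to\infty}\frac{r(K,sK,\ell)}K,\qquad \sigma(y)=\sup_{s>0}\frac{(\rho(s,1/y)-1)_+}s,$$
$$A=\int_0^\infty\sigma(y)\,dy,\qquad C_\beta=\frac{\{2(\beta+1)A\}^{1/(\beta+2)}}{4\theta}.$$
Lemma 4 shows that $0<C_\beta<\infty$, and that $C_\beta\to1/(4\pi)$ as $\beta\to\infty$ through the integers.

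**Theorem 2.** *Fix $M\ge1$, $\beta>1$ and $L>0$.*

*(a) If $L>L_*$, then*
$$\lim_{n\to\infty}n^\theta R_n=\lim_{n\to\infty}n^\theta\sup_{p\in\mathcal P_M(\beta,L)}E_pH^2(\hat p_n,p)=C_\beta L^{1/(\beta+2)}\Theta>0.$$

*(b) For every $D<\infty$, the risk of $\hat p_n$ is $O(n^{-2\beta/(2\beta+1)})$ uniformly over the $p\in\mathcal P_M(\beta,L)$ with $\int p^{-1/(2\beta+1)}\le D$.*

*(c) If $L\le L_*$, the bound in (b) holds uniformly over $\mathcal P_M(\beta,L)$. If also some $p\in\mathcal P_M$ has $[p]_\beta<L$, then $R_n\asymp n^{-2\beta/(2\beta+1)}$.*

Since $\theta<2\beta/(2\beta+1)$, part (a) rules out a uniform version of the DPJS bound when $L>L_*$.

For example, take $\beta=2$, so that $L_*=12+6\sqrt2$. The density $6x(1-x)$ has seminorm $12$, so for $M=1$ and $12<L\le L_*$ the risk has order $n^{-4/5}$. For $L>L_*$ and any $M$,
$$R_n\sim C_2\Big(\frac L{n^3}\Big)^{1/4}\max\Big\{(2M-1)^{1/4}\big(1-\sqrt[3]{L_*/L}\big)^{3/4},\ (2M)^{1/4}\big(1-\sqrt[3]{32/L}\big)_+^{3/4}\Big\}.$$

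## 5. Discussion

Above $L_*$, the risk comes from shelves whose height tends to zero. Each flank carries one shelf, so the risk grows like $M^{1/(\beta+2)}$ in the number of modes. The two terms in the example correspond to placing the main mass against the boundary or in the interior.

Several questions are not settled here.

- We treat Hölder classes with $\beta>1$, and do not cover Sobolev classes.
- Our bounds concern expected loss, not exponential tail probabilities.
- We have no closed form for $C_\beta$, and for $L\le L_*$ we obtain only the order of the risk.
- We do not show that the likelihood procedure of DPJS, or any efficient algorithm, attains the constant.

# Supplementary Materials

Unless stated otherwise, constants $C$ may depend on $M,\beta,L$. We write $\|\cdot\|$ for an $L^2$ norm and $|I|$ for length.

## S1. Proof of Theorem 1

We use a standard interpolation inequality. Suppose $|f|\le aw^\beta$ and $[f]_\beta\le a$ on an interval of length at least $w$. Comparing $f$ with its Taylor polynomial on subintervals of length $w$ gives
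$$\|f^{(j)}\|_\infty\le Caw^{\beta-j},\qquad [f^{(j)}]_\alpha\le Caw^{m-j}\qquad(0\le j\le m).\tag{2}$$
If $\chi$ is a fixed smooth cutoff dilated by a factor $z\ge w$, Leibniz's rule then gives
$$[(\chi f')^{(m-1)}-\chi f^{(m)}]_\alpha\le Caw/z.\tag{3}$$

**Part (i).** Assume that some $z_i>0$, and remove the maximal nondegenerate zero intervals of $q$. Finitely many intervals remain, of total length $w=1-\sum z_i$. One of them, $W$, has mass at least $|W|/w$.

The density vanishes at both ends of $W$. It is flat at the $e\in\{1,2\}$ ends that adjoin a removed interval. Among the flanks meeting the interior of $W$, the first is odd and the last is even, because $q$ has no zero interval in $W$. Let their number be $2j$. Rescaling $W$ gives
$$|W|/w\le L\omega_{j,e}|W|^{\beta+1},$$
so $w\ge w_{j,e}$. At least $2j-e$ flanks lie inside $W$, so at most $2M-2j+e$ of the $z_i$ are positive. Concavity of $z^\theta$ now gives $\sum z_i^\theta\le\Theta$.

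For the converse, take a maximizing pair $(j,e)$ and an $f$ that nearly attains $\omega_{j,e}$. Take $w<1$ slightly above $w_{j,e}$, so that the density proportional to $f(\cdot/w)$ has seminorm at most $w^{-\beta-1}/\int f<L$. A partition for $f$ with the fewest flanks, say $2j'\le2j$, is proper, since a degenerate flank can be removed by merging adjacent flanks.

Place this bump at the left end if $e=1$ and in the interior if $e=2$, and extend it by zero. Share the remaining length $1-w$ equally among its $e$ flat outer flanks and $2M-2j'$ new flanks. This gives $\nu=2M-2j'+e$ and $z=(1-w)/\nu$, as required.

**Part (ii).** Let $\epsilon\le1$ and $w=\epsilon^{1/\beta}$. Suppose that $p\le\epsilon$ on an interval $I=[x_0,x_0+z]$ within one flank. It suffices to prove $z^2\le Cw$, and we may assume $z\ge w$.

The masses to the left and right of $I$ sum to at least $1-\epsilon$. The lengths of these two regions, each increased by $z/3$, sum to $1-z/3$. After a reflection if necessary, the left mass $\mu$ and $d=x_0+z/3$ therefore satisfy
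$$\mu/d\ge(1-\epsilon)/(1-z/3).\tag{4}$$

Let $\chi$ decrease smoothly from $1$ to $0$ on $[x_0+z/9,x_0+2z/9]$. Let $\phi$ be a smooth probability density supported in $[x_0+2z/9,d]$. Both are dilations of fixed functions. Define
$$\tilde p(0)=0,\qquad \tilde p'=\chi p'-a\phi,\qquad a=-\int\chi'p\in[0,\epsilon].$$
Then $\tilde p$ is nonnegative, needs at most $2M$ flanks, equals $p$ on $[0,x_0]$, and is flat at $d$.

We claim that $[\tilde p]_\beta\le L+Cw/z$. The term $a\phi$ contributes $O(\epsilon z^{-\beta})=O(w/z)$. By (3), it remains to bound $[\chi F]_\alpha$, where $F=p^{(m)}$. For $x<y$,
$$|\chi(x)F(x)-\chi(y)F(y)|\le\chi(y)L(y-x)^\alpha+\{\chi(x)-\chi(y)\}|F(x)|.\tag{5}$$
If $\chi(x)=\chi(y)$, there is nothing to prove. Otherwise there are two cases.

- If $x\in I$, then $|F(x)|\le Cw^\alpha$ by (2). This is at most $L(y-x)^\alpha$ when $y-x\ge C'w$, for a suitable $C'$. When $y-x<C'w$, the last term of (5) is at most $C(y-x)w^\alpha/z\le C(w/z)(y-x)^\alpha$.
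- If $x<x_0$, then $y>x_0+z/9$. The mean value theorem for $m$th differences gives $x_1\in[x_0,x_0+z/9]$ with $|F(x_1)|\le C\epsilon z^{-m}$. Hence $|F(x)|\le\{L+C(w/z)^\beta\}(y-x)^\alpha$.

In each case (5) is at most $(L+Cw/z)(y-x)^\alpha$, which proves the claim.

The definition of $L_*$ now gives $\mu\le(L+Cw/z)d^{\beta+1}/L_*\le(1+Cw/z)d$. Together with (4), this yields $z/3\le\epsilon+Cw/z$, and so $z^2\le Cw$.

**Part (iii).** If $f$ is flat at $1$ and $[f]_\beta\le1$, then
$$f(x)=\int_x^1\frac{(t-x)^{\beta-1}}{(\beta-1)!}\phi(t)\,dt,\qquad|\phi|\le1.$$
The condition $f(0)=0$ means that $\int t^{\beta-1}\phi=0$. With $c=2^{-1/\beta}$,
$$\beta!\int f=\int t^{\beta-1}(t-c)\phi\le\int t^{\beta-1}|t-c|=\frac{1-c}{\beta+1}.$$
Equality holds for $f(x)=\{(1-x)^\beta-2(c-x)_+^\beta\}/\beta!$, which vanishes at $0$ and is unimodal.

For $e=2$ we use the Korkine–Zolotarev theorem (see DeVore and Lorentz 1993). There is a monic polynomial $Q$ of degree $\beta$ with $\int_0^1|Q|=4^{-\beta}$ whose sign is orthogonal to all polynomials of lower degree. Integration by parts gives
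$$\beta!\int f=(-1)^\beta\int f^{(\beta)}Q\le4^{-\beta}.$$
Equality holds for the function that is flat at $0$ and has $f^{(\beta)}=(-1)^\beta\operatorname{sign}Q$. By orthogonality it is also flat at $1$. Since $f^{(\beta)}$ has at most $\beta$ sign changes, Rolle's theorem shows that $f'$ has at most one. Thus $f$ is nonnegative and unimodal. ∎

## S2. Proof of Theorem 2

### S2.1. Preliminaries and Auxiliary Results

**Lemma 1.** *Every density that follows a partition is a Hellinger limit of elements of $\mathcal T$.*

*Proof.* Approximate the density in $L^1$ by a positive step function that follows the same partition, and give each degenerate flank a tiny positive length. Tilt the steps slightly and join them by linear pieces over very short intervals. Let these pieces reach a high value at the odd partition points, a low positive value at the interior even ones, and zero at the ends. After normalization we obtain an approximation $p\in\mathcal P_M$.

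Inverting the template on each flank shows that $p\propto g_\lambda\circ\gamma$ for some $\lambda$ and some increasing homeomorphism $\gamma$. Such a $\gamma$ is a uniform limit of diffeomorphisms. ∎

**Lemma 2.** *If $p\in\bar{\mathcal P}_M$, $p\le k$ and $k\ge2$, the rule of Section 3.1 satisfies, with $C$ depending only on $M$,*
$$EH^2(q_{\hat\jmath},p)\le(1+C\epsilon)\min_jH^2(q_j,p)+C\,\frac{\log J+\log^2k}{\epsilon k}.$$

*Proof.* Put $v=\sqrt p$, $U=\max(v,\bar v)$ and $\Delta=\int(v-\bar v)^4/U^2$. We first bound $\Delta$.

With probability at least $1-1/k$, all intervals satisfy $|\sqrt{P_k(I)}-\sqrt{P(I)}|\le C\sqrt{\log k/k}$ (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1; Compton and Li 2026, Corollary 4). On this event, Lemma 1 and the definition of the pilot give
$$\sup_I|\sqrt{\bar P(I)}-\sqrt{P(I)}|\le\kappa:=C\sqrt{\log k/k}.$$

Fix $\eta\in(0,1)$ and put $\zeta=1-\eta/2$. Consider the levels $2\sqrt k\,\zeta^i$, $i\ge0$, that are at least $1/(2\sqrt k)$. There are at most $C\eta^{-1}\log k$ of them.

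At a point where $U>k^{-1/2}$ and $|v-\bar v|>\eta U$, let $a$ be the largest level below $U$. One of $v,\bar v$ exceeds $a$ there, and the other is at most $\zeta a$. This follows from $1-\eta\le\zeta^2$, or from $v\le\sqrt k$ if $a$ is the top level.

For a given $a$, the points with this property form at most $CM$ intervals. Each such interval satisfies $(\eta/2)(\int_IU^2)^{1/2}\le\kappa$. Therefore
$$\int U^2\,1\{U>k^{-1/2},\ |v-\bar v|>\eta U\}\le C\kappa^2\eta^{-3}\log k.$$
Multiplying by $4\eta^3$ and integrating over $\eta$ gives $\Delta\le C\log^2k/k$.

Now condition on the pilot. For $F=\{v>2\bar v\}$ we have
$$\int_Fv^2\le16\Delta,\qquad\int_{F^c}(v-\bar v)^4/\bar v^2\le4\Delta.$$
Write $u_j=\sqrt{q_j}$ and $H_j=\|u_j-v\|$, and let $o$ minimize $H_j$.

Where $u_j>\bar v/\epsilon$ outside $F$, we have $v<2\epsilon u_j$, and hence $u_jv\le8\epsilon(u_j-v)^2$. Also $\int_Fu_jv\le16\Delta+4H_j\sqrt\Delta$. Thus
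$$0\le\langle u_j-\tilde u_j,v\rangle\le9\epsilon H_j^2+C\Delta/\epsilon.\tag{6}$$

The function $d_j=\tilde u_j-\tilde u_o$ satisfies $|d_j|\le\bar v/\epsilon$ and $\|d_j\|\le2H_j$. Splitting the integral over $F$ and $F^c$ gives
$$E(S_j-S_o)=2\langle d_j,v\rangle+\int d_j\frac{(v-\bar v)^2}{\bar v}\le2\langle d_j,v\rangle+\epsilon H_j^2+C\Delta/\epsilon.$$
The same splitting gives $\int d_j^2v^2/\bar v^2\le16H_j^2+16\Delta/\epsilon^2$. By Bernstein's inequality, with probability at least $1-1/k$ every $S_j-S_o$ exceeds its mean by at most $\epsilon H_j^2+C\{\Delta+\log(Jk)/k\}/\epsilon$.

Since $S_{\hat\jmath}\ge S_o$ and $H_j^2=2-2\langle u_j,v\rangle$, these bounds and (6) yield
$$(1-2\epsilon)H_{\hat\jmath}^2\le(1+18\epsilon)H_o^2+C\{\Delta+\log(Jk)/k\}/\epsilon.$$
The exceptional events add at most $4/k$ to the risk. ∎

To obtain adaptation, we prove the upper bounds over the larger classes
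$$\mathcal Q_n=\bar{\mathcal P}_M(\beta-1/n,\,L+1/n),\qquad n>2/\alpha.$$
These classes decrease with $n$. They are relatively compact in $C^m$, because unit mass bounds the Taylor coefficients. Every limit of a sequence $p_n\in\mathcal Q_n$ lies in $\bar{\mathcal P}_M(\beta,L)$.

**Lemma 3.** *(a) The monotone functions from a set of measure at most $a$ into $[0,V]$ have an $L^2$ net whose squared radius and log-cardinality are at most $C(aV^2)^{1/3}$. Here $C$ is absolute.*

*(b) Let $n$ be large, $h\ge1/n$ and $D\ge\log^2n$. Consider the $p\in\mathcal Q_n$ with $\int_{\{p>h\}}(n/p)^{1/(2\beta+1)}\le D$. The functions $\sqrt p\,1_{\{p>h\}}$ have a net of nonnegative functions with squared radius at most $CD/n$ and log-cardinality at most $CD$.*

*Proof.* Monotone functions into $[0,1]$ have $\delta$-entropy at most $C/\delta$ in $L^2(Q)$ for every probability measure $Q$ (van der Vaart and Wellner 1996, Theorem 2.7.5). Rescaling gives (a).

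For (b), split $\{p>h\}$ into the $O(\log n)$ sets $\{h_i<p\le2h_i\}$, where $h_i=2^ih$. Each is a union of at most $2M$ intervals. Shrink these intervals to have endpoints in $n^{-2}\mathbb Z$. This costs $O(n^{-2}\log n)$ in squared error and leaves $e^{O(\log^2n)}$ possibilities.

On an interval $I$ at level $h_i$, put $w=(h_i/n)^{1/(2\beta+1)}$. Following Kolmogorov and Tikhomirov (1959), record $p^{(j)}$ for $j\le m$, rounded to a multiple of $w^{\beta-j}$, at points spaced $w$ apart. The first record has $n^{O(1)}$ possible values. By Taylor's formula and $w^{-1/n}=O(1)$, each later record has $O(1)$ possible values given its predecessor.

The records determine $p$ to within $Cw^\beta$. Hence they determine $\sqrt p$ on $I$ with squared error at most $C|I|w^{2\beta}/h_i=C|I|/(nw)$. Finally, the sum of $|I|/w$ over all the intervals is at most $2D$. ∎

In white noise, least squares over a finite net has risk at most a constant times one plus the squared radius plus the log-cardinality. Lemma 3(a) therefore gives the risk bound
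$$C\{1+(aV^2)^{1/3}\}\tag{7}$$
for monotone signals.

**Lemma 4.** *The function $\sigma$ is nonincreasing, bounded by an absolute constant, zero for large $y$, and not identically zero. Moreover, $C_\beta\to1/(4\pi)$ as $\beta\to\infty$ through the integers.*

*Proof.* Monotonicity is immediate. By (7), $\rho(s,\ell)\le Cs^{2/3}$, which bounds $\sigma$. Projection onto piecewise polynomials of degree $m$, with pieces of length about $2(m+1)$, gives $\rho(s,\ell)\le1/2+C\ell^2$. So $\sigma(y)=0$ for large $y$.

For a lower bound, fix $\epsilon\in(0,1/3)$ and put $\kappa=1/(1-\epsilon)$ and $\Omega=\pi\kappa(1+\epsilon)$. Take a real Schwartz function $\phi$ with orthonormal integer translates and spectrum in $[-\pi(1+\epsilon),\pi(1+\epsilon)]$ (Meyer 1992). Let the $\xi_j$ be independent and uniform on an interval so long that the Bayes risk $b$ for estimating $\xi_j$ from $N(\xi_j,1)$ exceeds $1-\epsilon$. The function
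$$\psi(t)=\sum_{0\le j\le\kappa K}\xi_j\sqrt\kappa\,\phi(\kappa t-j)$$
is bounded by a constant $c$ depending only on $\epsilon$.

Bernstein's inequality for band-limited functions gives $|\psi'|\le c\Omega$ and $[\psi]_\beta\le2c\Omega^\beta$. Thus $\psi(t)+c+c\Omega t$ belongs to $\mathcal G(K,2c\Omega K,2c\Omega^\beta)$ for $K\ge1$. Even with observations on the whole line, its Bayes risk on $[0,K]$ is $b\kappa K-O(1)$. Since $b\kappa>1$, we get $A\ge c'\Omega^{-\beta}$, with $c'>0$ depending only on $\epsilon$.

For integer $\beta$, the $k$-dimensional $L^2[0,1]$ width of $\{\|g^{(\beta)}\|\le1\}$ is asymptotic to $(\pi k)^{-\beta}$ (Kolmogorov 1936). Projection onto $\lfloor(1-\epsilon)K\rfloor$ dimensions therefore gives
$$\rho(s,\ell)\le1-\epsilon+\ell^2\{\pi(1-\epsilon)\}^{-2\beta}.$$
Hence $A\le C\epsilon^{-1/2}\{\pi(1-\epsilon)\}^{-\beta}$, with $C$ absolute. The two bounds imply $A^{1/\beta}\to1/\pi$. ∎

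Let $\mathcal E_c$ be the experiment of observing a Poisson process on $[0,K]$ with intensity $c^2/4+cg/2$, where $0\le g\le V$. The loss is $\|\hat g-g\|^2$.

**Lemma 5.** *Fix $K,V,\ell$, and write $\mathcal G=\mathcal G(K,V,\ell)$ and $r=r(K,V,\ell)$.*

*(a) For each finitely supported prior, the Bayes risk in $\mathcal E_c$ converges to the Gaussian Bayes risk as $c\to\infty$.*

*(b) The supremum of the Gaussian Bayes risks of finitely supported priors on $\mathcal G$ equals $r$.*

*(c) For each $\eta>0$ there is $\delta>0$ with the following property. For all large $c$, some $[0,V]$-valued estimator in $\mathcal E_c$ has risk at most $r+\eta$ at every $g$ within $L^2$ distance $\delta$ of $\mathcal G$.*

*Proof.* If $\Pi$ denotes the process, the log-likelihood ratio against $g=0$ is
$$\int\log(1+2g/c)\,d\Pi-\frac c2\int g.$$
Under $g=0$, these variables converge jointly in law to $\int g\,dW-\|g\|^2/2$ for any finite set of $g$, by the central limit theorem. The likelihood ratios $\Lambda_g$ have second moments $e^{\|g\|^2}$.

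The Bayes risk of a prior $\pi$ is $E_0\min_a\sum_g\pi_g\Lambda_g\|a-g\|^2$. The integrand is continuous in $(\Lambda_g)$ and has linear growth, which proves (a).

On a fixed finite set, the Bayes risks are uniformly Lipschitz in $\pi$, so the convergence is uniform in $\pi$. By the minimax theorem, minimax risks over finite sets converge as well. In both experiments, the total variation distance between the laws at $g$ and $g'$ is at most $\|g-g'\|/2$. The risks of $[0,V]$-valued estimators are therefore uniformly Lipschitz in $g$. Passing to a fine finite net of $\mathcal G$ proves (b) and (c). ∎

The next lemma supplies priors whose draws can be joined without violating either constraint.

**Lemma 6.** *Let $0<\sigma'<\sigma(y)$. There are $K,V>0$ and a finitely supported prior on nondecreasing functions $g:\mathbb R\to[0,V]$ satisfying*
$$g(0)=0,\quad g(K)=V,\quad[g]_\beta\le1/y,\quad|g^{(m)}(t)|\le\frac{\{\min(t,K-t)\}_+^\alpha}{2y},\tag{8}$$
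*whose Gaussian Bayes risk on $[0,K]$ is at least $K+\sigma'V$.*

*Proof.* Choose $s$ with $\rho:=\rho(s,1/y)>1+\sigma's$. By Lemma 5(b), along a sequence $K\to\infty$ there are finitely supported priors on $\mathcal G(K,sK,1/y)$ with Bayes risk $(\rho+o(1))K$. Fix a small $\delta>0$, and let $E$ be the union of the two end intervals of $[0,K]$ of length $\delta^6K$.

Take a smooth cutoff $\chi$ with values in $[0,1]$ that equals $1$ off $E$ and $0$ within $\delta^6K/2$ of the ends. Take smooth probability densities $\phi_\pm$ supported in the inner halves of the two end intervals. All three are dilations by $K$ of fixed functions. For a draw $g$, define
$$\tilde g(0)=0,\qquad\tilde g'=\chi g'+a_-\phi_-+a_+\phi_+,$$
with $a_\pm$ chosen so that $\tilde g=g$ off $E$ and $\tilde g(K)=sK$. Since $g$ is monotone with values in $[0,sK]$, we have $0\le a_\pm\le sK$.

Apply (2) and (3) with $w=K^{1/\beta}=o(K)$. They give $[\tilde g]_\beta\le1/y+o(1)$ and $\|\tilde g^{(m)}\|_\infty=o(K^\alpha)$. Also, $\tilde g$ is constant within $\delta^6K/2$ of the ends. So for large $K$, the function $g^*=\sqrt{1-\delta}\,\tilde g$, extended by constants, satisfies (8) with $V=\sqrt{1-\delta}\,sK$.

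It remains to show that the modification makes estimation only slightly easier. Let $Y_a$ be a white noise observation of $\sqrt a\,g$ on $[0,K]$. Let $Z$ be an observation of $g^*$ on $E$, with independent noise. Write $e(a)$ and $e_Z(a)$ for the Bayes risks of estimating $g$ from $Y_a$ and from $(Y_a,Z)$. Both are nonincreasing, and $e_Z\le e$.

The identity of Guo, Shamai, and Verdú (2005) for mutual information gives
$$I(g;Y_1)=\frac12\int_0^1e(a)\,da,\qquad I(g;Y_1\mid Z)=\frac12\int_0^1e_Z(a)\,da.$$
By the chain rule, the first exceeds the second by at most $I(g;Z)$. Consequently,
$$\delta\{e(1)-e_Z(1-\delta)\}\le2I(g;Z).$$

Compare the law of $Z$ with the uniform mixture over the net of Lemma 3(a), as in Yang and Barron (1999). This bounds $I(g;Z)$ by the log-cardinality plus half the squared radius. Hence $I(g;Z)\le C_s\delta^2K$, with $C_s$ depending only on $s$. By (7), the part of $e_Z(1-\delta)$ incurred on $E$ is at most $C_s(1+\delta^2K)$.

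A white noise observation of $g^*$ on $[0,K]$ is a function of $(Y_{1-\delta},Z)$, and $g^*=\sqrt{1-\delta}\,g$ off $E$. The Bayes risk for $g^*$ is therefore at least
$$(1-\delta)(\rho-C_s'\delta-o(1))K.$$
For small $\delta$ and large $K$, this exceeds $(1+\sigma's)K\ge K+\sigma'V$. ∎

### S2.2. Main Proof

Put $N=n^{1/(\beta+2)}$ and $\Xi=C_\beta L^{1-\theta}\Theta$, so that $N/n=n^{-\theta}$. For $\tau>0$ define
$$T=\tau N,\qquad B=2nLT^{-\beta-1}=2L\tau^{-\beta-1}N.$$
Differentiation gives
$$\min_{\tau>0}(zT+AB)=4C_\beta L^{1-\theta}z^\theta N.\tag{9}$$

Under the dilation $t=Tx$, a Poisson process of intensity $np$ acquires intensity $f(t)=(n/T)p(t/T)$. The condition $[p]_\beta\le L$ becomes $[f]_\beta\le B/2$. Integrated squared error for $G=2\sqrt f$ is $4n$ times that for $\sqrt p$.

Sampling and Poisson observation are interchangeable for our purposes. Either can be simulated from the other after reducing $n$ by about $n^{2/3}$, except on an event of probability $O(e^{-cn^{1/3}})$.

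**Step 1: a small family of estimators.** We prove the following claim in the Poisson model.

*For every $\delta>0$ and all large $n$, there is a family of at most $e^{\delta N}$ estimators such that, for each $p\in\mathcal Q_n$, some member $\hat u$ satisfies*
$$E\|\hat u-\sqrt p\|^2\le(\Xi+\delta)N/n\quad\text{and always}\quad\|\hat u-\sqrt p\|^2\le C_\delta N/n.\tag{10}$$

We let $\hat u$ depend on a description of $p$ and count the possible descriptions. The constants $\epsilon,Y,\eta,K$ are chosen in that order.

*High region.* Fix $\epsilon>0$ and put $h=YN^3/n$, which tends to zero because $\beta>1$. Lemma 3(b) applies to all of $\mathcal Q_n$ with $D=Y^{-1/(2\beta+1)}N$. For large $Y$, it describes $\sqrt p\,1_{\{p>h\}}$ with squared error at most $\epsilon N/n$, using at most $e^{\epsilon N}$ descriptions.

The set $\{p\le h\}$ meets flank $i$ in an interval. Shrink this to an interval $I_i$ with endpoints in $n^{-2}\mathbb Z$, and record it. Outside the $I_i$ we use the net element just described, at a loss of at most $2\epsilon N/n+O(n^{-2})$. Compactness and Theorem 1(i) give
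$$\sum_i|I_i|^\theta\le\Theta+o(1)\tag{11}$$
uniformly over $\mathcal Q_n$. Indeed, along a subsequence the densities, partitions and intervals converge, and the limiting density vanishes on the limiting intervals.

*Blocks.* Fix $I=I_i$, reflected if necessary so that $p$ is nondecreasing on it. Let $\tau$ be the minimizer in (9) for $z=|I|+\epsilon$. It ranges over a compact subset of $(0,\infty)$. The length of $TI$ and the values of $G$ on it are at most $C_1N$, where $C_1$ does not depend on $\eta$ or $K$.

Cut $TI$ into blocks of length $K$ and one remainder. Record the integer parts $c_0\le c_1\le\cdots$ of $G$ at the block endpoints. There are $\exp\{O(N\log K/K)\}$ such sequences, which is at most $e^{\epsilon N}$ for large $K$. Call block $j$ *regular* if
$$c_j\ge\eta B,\qquad c_{j+1}-c_j\le K/\eta.$$

The blocks that violate the second condition, together with the remainder, have total length at most $\eta C_1N+K$. On the other irregular blocks, $G\le\eta B+K/\eta+1$. Apply Lemma 3(a) to these two sets. For large $n$, it describes $G$ there with squared error and log-cardinality at most $C_2\eta^{1/3}N$, where $C_2$ does not depend on $\eta$ or $K$.

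*Regular blocks.* Write $f=c_j^2/4+c_jg/2$ on block $j$. Then $g$ is nondecreasing, $G=c_j+g+o(1)$ uniformly, and $0\le g\le c_{j+1}-c_j+2$ for large $n$.

Let $y_j=\eta\lfloor c_j/(\eta B)\rfloor$, and let $s_j$ be the least multiple of $\eta$ with $s_jK\ge c_{j+1}-c_j+2$. We have
$$[g]_{\beta-1/n}\le(1+o(1))B/c_j\le(1+o(1))/y_j.$$
By the Arzelà–Ascoli theorem, the distance from $g$ to $\mathcal G(K,s_jK,1/y_j)$ tends to zero uniformly.

The pairs $(s_j,y_j)$ lie in a finite set that does not depend on $n$ or on $K\ge2/\eta$. Choose $K$ so large that, on this set,
$$r(K,sK,1/y)\le\{\rho(s,1/y)+\eta\}K\le\{1+\eta+s\sigma(y)\}K.$$
Lemma 5(c) then gives an estimator of $G$ on block $j$ with bounded loss and with risk at most
$$(1+C\eta)K+\sigma(y_j)(c_{j+1}-c_j).$$

For large $n$, we have $y_j\ge x/B-2\eta$ whenever $x\in[c_j,c_{j+1}]$. Since $\sigma$ is bounded and nonincreasing,
$$\sum_{j\text{ regular}}\sigma(y_j)(c_{j+1}-c_j)\le(A+C\eta)B.$$

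For small $\eta$, the total risk for $G$ on $TI$ is thus at most
$$|I|T+AB+\epsilon N\le4C_\beta L^{1-\theta}(|I|+\epsilon)^\theta N+\epsilon N,$$
by (9). Sum over the flanks, divide by $4n$, and use (11). There are at most $e^{C\epsilon N}$ descriptions in all, so a small enough $\epsilon$ proves (10).

**Step 2: shape and selection.** For each member $\hat u$ and each partition with points in $n^{-2}\mathbb Z$, project $\hat u$ in $L^2$ onto the closed convex cone of nonnegative functions that follow the partition. For one such partition, $\sqrt p$ is within $O(1/n)$ of the cone. That projection increases the distance to $\sqrt p$ by at most $O(1/n)$.

Next normalize, replacing the zero function by any template. If $u,v\ge0$, $\|v\|=1$ and $d=\|u-v\|$, the sine of the angle between $u$ and $v$ is at most $d$. Hence
$$\big\|u/\|u\|-v\big\|^2\le d^2+d^4.\tag{12}$$
The last term is negligible by the second bound in (10). By Lemma 1, we may then replace each resulting density by an element of $\mathcal T$ within Hellinger distance $1/n$. These operations add only $O(\log n)$ to the log-cardinality of the family.

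Build this family from a fraction $1-2\epsilon$ of the sample, with $\delta=\epsilon^3$. Apply Lemma 2 to the rest, with parameter $\epsilon$. The resulting risk is at most $(\Xi+C\epsilon)N/n$ for large $n$. Since $\epsilon$ is arbitrary, there are $\mathcal T$-valued estimators with
$$\sup_{p\in\mathcal Q_n}E_pH^2(\hat p,p)\le(\Xi+o(1))n^{-\theta}.\tag{13}$$

**Step 3: adaptation and the remaining upper bounds.** Choose grid values $\beta'\in[\beta-1/n,\beta]$ and $L'\in[L,L+1/n]$. With $D'=n$, the integral condition in (1) is vacuous. The class (1) then contains $\mathcal P_M(\beta,L)$ and is contained in $\mathcal Q_n\subset\mathcal Q_{n-2k}$.

There are polynomially many candidates. By Lemma 2, the final selection multiplies the risk by at most $1+o(1)$ and adds $O(\log^4n/n)$. So (13) gives the upper bound in (a).

For (b), take $D'=\lceil2D\rceil$. The functions $p^{-1/(2\beta'+1)}$ and $p^{-1/(2\beta+1)}$ differ by a factor $1+o(1)$ on $\{p>1/n\}$. For large $n$, the class (1) therefore contains all the densities in (b).

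By Lemma 3(b) with $h=1/n$, the square roots of its members have a net of squared radius $O(n^{-2\beta/(2\beta+1)})$ and log-cardinality $O(n^{1/(2\beta+1)})$. Convert the net into templates as in Step 2, and apply Lemma 2 with $\epsilon=1/4$. This shows that the candidate for this class has risk $O(n^{-2\beta/(2\beta+1)})$, and hence so does $\hat p_n$.

If $L\le L_*$, Theorem 1(ii) gives
$$\int p^{-1/(2\beta+1)}\le1+C\int_1^\infty x^{-(2\beta+1)/(2\beta)}\,dx<\infty$$
uniformly over the ball. This proves the upper bound in (c).

**Step 4: the lower bound in (a).** Take $q,\nu,z$ from Theorem 1(i). Fix $z'\in(0,z)$ and $L'$ with $[q]_\beta\le L'<L$. In this step, $B$ is defined with $L'$ in place of $L$.

Fix a small $\eta>0$ and put $y_i=i\eta$. Let $i=2,\dots,i_0$ be the indices $i\ge2$ with $\sigma(y_i)>0$, and choose $0<\sigma_i<\sigma(y_i)$. By Lemma 4, $A'=\eta\sum\sigma_i$ can be made arbitrarily close to $A$. Lemma 6 supplies $K_i$, $V_i$ and a prior for each $i$. Put $a=\eta\sum K_i/V_i$, and choose $\tau$ so that $aB=z'T$.

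*A random staircase.* Start from $c_0=\eta B$. Whenever $c_j\in[y_{i-1}B,y_iB)$, append a block of length $K_i$ on which
$$f=c_j^2/4+c_jg_j/2,$$
where $g_j$ is an independent draw from the $i$th prior, translated to the block. Set $c_{j+1}=(c_j^2+2c_jV_i)^{1/2}$, and stop when $c_j\ge y_{i_0}B$.

The $c_j$ are deterministic, and $c_{j+1}-c_j=V_i+O(1/B)$. Hence there are $\eta B/V_i+O(1)$ blocks of type $i$, and the total length is $z'T+O(1)$.

The function $f$ is nondecreasing, and $[f]_\beta\le B/2$. Within a block, this follows from $c_j\le y_iB$. Between blocks, it follows from the last condition in (8).

On the original scale, the staircase $(T/n)f(Tx)$ has length $z'+o(1)$ and seminorm at most $L'$. Its $m$th derivative is uniformly $o(1)$. It rises between deterministic heights $h_0<h_1=O(N^3/n)$.

*A random density.* Center independent staircases in the $\nu$ zero intervals, reflected on the even flanks, and let $\Sigma$ be their union. Complete them to a function $u$ that follows the partition, equals $0$ at its even points, and equals $h_1$ at its odd points. For this, use fixed smooth monotone steps supported away from $\Sigma$, of height $h_0$ on flanks with a staircase and of height $h_1$ on the others.

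These steps have seminorm $o(1)$. The staircases stay a fixed distance from one another and from the support of $q^{(m)}$. Therefore $[q+u]_\beta\le L'+o(1)$.

Put $Z=1+\int u$ and $p=(q+u)/Z$. For large $n$, $p\in\bar{\mathcal P}_M$ and $[p]_\beta<L$. Mixing $p$ with a vanishing proportion of a smooth element of $\mathcal P_M$ that has the same partition shows that $p$ is a uniform limit of elements of $\mathcal P_M(\beta,L)$. For a fixed sample size, every risk function is continuous in $p$. We may therefore use these densities to bound the minimax risk from below.

*The Bayes risk.* Observe a Poisson process of intensity $n(q+u)$. The blocks are independent, and the intensity outside them is deterministic. On each block, $G=c_j+g_j+o(1)$. By Lemmas 5(a) and 6, the Bayes risk for $G$ on one staircase is at least
$$(1-o(1))\sum_i\frac{\eta B}{V_i}(K_i+\sigma_iV_i)=(1-o(1))(z'T+A'B).$$
By (9), with $L',A'$ in place of $L,A$, the Bayes risk for $\sqrt{q+u}$ on $\Sigma$ is at least
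$$(1-o(1))\,C_\beta(L'A'/A)^{1-\theta}\,\nu z'^{\,\theta}N/n.\tag{14}$$

Except on an exponentially unlikely event, the process contains $\lfloor n-n^{2/3}\rfloor$ independent draws from $p$. Let $\hat p$ be any estimator based on them.

The random part of $u$ is uniformly $O(N^2/n)$, so $Z=\bar Z+O(N^2/n)$ for a deterministic $\bar Z=1+o(1)$. Since $\int_\Sigma p=O(N^3/n)$ and $N^3/n\to0$,
$$\big\|\sqrt{\bar Z\hat p}-\sqrt{q+u}\big\|_{L^2(\Sigma)}\le\sqrt{\bar Z}\,H(\hat p,p)+o\big(\sqrt{N/n}\big).$$
Thus (14) also bounds the maximal risk of $\hat p$ from below. Letting $z'\uparrow z$, $L'\uparrow L$, $A'\uparrow A$ and $\nu z^\theta\to\Theta$ gives $\liminf n^\theta R_n\ge\Xi$. This completes (a).

**Step 5: the lower bound in (c).** Take $p_0\in\mathcal P_M$ with $[p_0]_\beta<L$, and an interval on which $p_0$ and $p_0'$ are bounded below by a positive constant. Put $w=n^{-1/(2\beta+1)}$. On this interval, add of the order of $1/w$ disjoint bumps $\pm\delta w^\beta\phi((x-x_j)/w)$, where $\phi\ne0$ is smooth, compactly supported and has integral zero.

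For a small fixed $\delta$, the seminorm stays below $L$. The first derivative changes by $O(w^{\beta-1})=o(1)$, so all these densities lie in $\mathcal P_M(\beta,L)$ for large $n$. Changing one sign produces a squared Hellinger distance of order $\delta^2/n$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives $R_n\ge c/(nw)=cn^{-2\beta/(2\beta+1)}$. ∎
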